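# Sharp Approximation of ReLU Deep Q-Networks by Stochastic Delay Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Mo approximated the Deep Q-Network (DQN) algorithm by a stochastic delay differential equation (SDDE), assuming four bounded derivatives of the network. This excludes ReLU networks. We determine how far the approximation extends to networks that are only bounded and Lipschitz in their weights. For step size $\eta$, noise level $\delta\ge\eta$ and target period $m$, the worst-case Wasserstein-1 error after $1/\eta$ steps is
$$\min\{1,\ \eta\delta^{-3/2}+\sqrt{\eta/m}\},$$
up to logarithmic factors. The approximation therefore breaks down at $\delta\approx\eta^{2/3}$. At a fixed noise level, a long target period raises its order from $1/2$ to $1$. The lower bounds come from ReLU networks with one trainable weight. The upper bound uses a cancellation for curl-free drifts.

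## 1. Introduction

Q-learning estimates optimal action values by repeatedly fitting them to their own one-step lookahead. The DQN algorithm of Mnih et al. [12] does this with a neural network. It draws transitions from a replay buffer and computes the lookahead with a target network, a copy of the weights refreshed every $m$ steps.

Lu and Mo [11] add Gaussian noise of variance $\eta\delta$ to each step. They compare the weights $\theta_T$ with the solution $X$ of an SDDE whose delay represents the target network. For small $\eta\le\delta\le1$, their bound is
$$W_1(\mathcal L(\theta_T),\mathcal L(X_{T\eta}))\le C\,(\eta\delta)^{1/2}\big(1+|\ln\eta|+\delta\eta^{-1/4}\big).\tag{1.1}$$
The constant depends on $T$, on $m$, and on four derivatives of the network. However, the network in [12] is built from rectifiers and has a discontinuous gradient, and moving the weights a fixed distance takes at least order $1/\eta$ steps.

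We remove all smoothness assumptions beyond Lipschitz continuity. On this time scale we prove upper and lower bounds that match up to logarithms in all three parameters. There are three consequences.

- The condition $\eta\le\delta$ is no longer sufficient. For $\delta=\eta^\alpha$, the worst-case error tends to zero if $\alpha<2/3$ and stays bounded below if $2/3<\alpha\le1$.
- For fixed $m$, no bound can be of smaller order than the leading factor $(\eta\delta)^{1/2}$ in (1.1).
- At a fixed noise level, the sharp order in $\eta$ is $1/2$ for bounded $m$ and $1$ for $m\ge1/\eta$.

The two terms in the rate have different causes. If the network oscillates on the scale $\sqrt{\eta\delta}$ of one noise increment, the algorithm can acquire a velocity of order $\eta/\delta$ that the SDDE lacks. If it oscillates on the scale $\sqrt{m\eta\delta}$ covered in one target period, the two velocities can differ by order $\sqrt{\eta\delta/m}$. An unstable point magnifies either discrepancy by about $\delta^{-1/2}$.

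### 1.1. Literature review and motivations

The closest work is [11], which builds on the delay approximation of Chen, Lu and Xu [4]. Diffusion approximations of stochastic gradient methods with regular gradients appear in [5, 10]. Recent studies of target networks treat tables [17], linear features [9], or twice differentiable activations [14].

At a fixed noise level, the Euler scheme with bounded measurable drift has strong order essentially $1/2$ [6]. Bencheikh and Jourdain [2] prove order $1/2$ in total variation. They obtain order $1$, up to a logarithm, under an integrability condition on the *divergence* of the drift. A Lipschitz bound on a network gives no such control. Lemma 4.3 below obtains order $1$ for Lipschitz test functions from a bound on the *curl*, which vanishes when the target is frozen. To our knowledge, this lemma and both main theorems are new.

We borrow several ideas. The passage from local Wasserstein errors to relative entropy is a form of the shifted composition method of Altschuler and Chewi [1]. Symmetrization against an odd kernel is familiar from vorticity equations [16]. The first example uses homogenization correctors [3] and is a discrete relative of Brownian ratchets [15].

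### 1.2. Notations and organization

We write $W_p$ for Wasserstein distance and $\mathrm{KL}$ for relative entropy. Let $g_t$ be the density of $N(0,tI_d)$, let $\Gamma_t=g_{5t/4}$, and let $g_0=\Gamma_0$ be the Dirac mass. Positive constants $c,C$ may change between lines. They depend only on $d$ and the bound $M$ introduced below. Dot products of complex vectors are bilinear.

Section 2 describes the model and Section 3 states the results. Section 4 proves them from lemmas established in the appendices.

## 2. Background and setting

Consider a Markov decision process with a finite action set and discount $\gamma\in(0,1)$. As in [11], replayed transitions $(s,a,r,s')$ are i.i.d. For a minibatch of size $H$, put
$$\widehat F(x,y)=\frac1H\sum_{i=1}^H\Big(r_i+\gamma\max_{a'}Q(s_i',a';y)-Q(s_i,a_i;x)\Big)\nabla Q(s_i,a_i;x).$$
The noisy DQN iteration is
$$\theta_{n+1}=\theta_n+\eta\widehat F_n(\theta_n,\theta_{m\lfloor n/m\rfloor})+\sqrt{\eta\delta}\,\xi_{n+1}.\tag{2.1}$$
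The copies $\widehat F_n$ and the standard Gaussian vectors $\xi_n\in\mathbb R^d$ are all independent.

**Assumption 1.** Given $(s,a,s')$, the reward has law $N(R(s,a),V^2(s,a))$, with $|R|\le M$ and $0\le V\le M$.

**Assumption 2.** The network is Borel, $|Q|\le M$, and each $Q(s,a;\cdot)$ is $M$-Lipschitz. The symbol $\nabla Q$ denotes any Borel version of its almost-everywhere gradient with $|\nabla Q|\le M$.

**Remark 2.1.** Assumption 2 covers the networks of [11]. It also covers any ReLU network with bounded inputs, evaluated at clipped weights.

## 3. Main results

Let $F=\mathbb E\widehat F$ and $\Sigma=\operatorname{Cov}\widehat F$. The SDDE is
$$dX_t=F(X_t,X_t^-)\,dt+\big(\delta I+\eta\Sigma(X_t,X_t^-)\big)^{1/2}dB_t,\qquad X_t^-=X_{m\eta\lfloor t/(m\eta)\rfloor}.\tag{3.1}$$
For $H=1$ this is equation (3.4) of [11]. Its coefficients are bounded and its noise is nondegenerate, so weak solutions exist, period by period [7, Ch. 2]. The results apply to every weak solution. We take $X_0=\theta_0$ deterministic; the upper bound extends to random starting points by conditioning. Set
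$$\mathcal R=\frac{\eta}{\delta^{3/2}}+\sqrt{\frac\eta m}.$$

**Theorem 3.1.** Under Assumptions 1 and 2, for $0<\eta\le\delta\le1$ and all positive integers $m,H,T$,
$$W_1(\mathcal L(\theta_T),\mathcal L(X_{T\eta}))\le C(1+T\eta)^{3/2}\Big(1+\ln\frac\delta\eta\Big)^3\mathcal R.$$

A *ReLU example* is a model satisfying both assumptions with $d=1$, $M=6$, $\gamma=1/2$, finitely many states, one action and $\theta_0=0$, in which each $Q(s;\theta)$ is a finite sum $c_0+\sum_jc_j(\theta-t_j)_+$.

**Theorem 3.2.** There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\eta\le\delta\le\delta_0$, $m\ge1$ and $T=\lceil1/\eta\rceil$. For each quantity below, some ReLU example has $W_1(\mathcal L(\theta_T),\mathcal L(X_{T\eta}))$ at least that large:

1. $c\,(\eta/\delta+\sqrt{\eta\delta/m})$;
2. $c\,|\ln\eta|^{-3}\min\{1,\mathcal R\}$;
3. $c$, provided that $\delta\le c\,\eta^{2/3}$.

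**Remark 3.3.** The examples depend on $(\eta,\delta,m)$, so they do not contradict (1.1), whose constant is not uniform. The examples for the terms independent of $m$, including part 3, work for every $H$. Those for the terms involving $m$ use a large minibatch. Adding unused coordinates gives the same lower bounds in every dimension.

## 4. Primary lemmas and the proofs of the main theorems

For Theorem 3.1, we first compare the processes on time blocks of length about $\delta$. We then show that the block errors add in squares. Put
$$h=\eta/\delta,\qquad \tau=mh,\qquad \ell=1+\ln(1/h),\qquad \varepsilon=(h+\delta h\tau^{-1/2})\ell^3.$$
We may assume $h\le h_0(d,M)$. Otherwise the theorem follows because both processes move at most $C(1+T\eta)$ in mean.

Until Section 4.3, divide space and time by $\delta$. The step size becomes $h$, the period becomes $\tau$, and the drift becomes
$$F(x,y)=\mathbb E\big[\Theta(x,y)(\nabla Q)(s,a;\delta x)\big],\qquad \Theta(x,y)=R+\gamma\max_{a'}Q(s',a';\delta y)-Q(s,a;\delta x).$$
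The function $\Theta$ is bounded and $M\delta$-Lipschitz in each variable. For fixed $y$, the drift is a gradient in $x$.

Fix a sufficiently large $L=L(d,M)$. Call an Itô process *regular* if its drift is bounded by $L$ and its covariance rate lies between $I$ and $(1+Lh)I$. The rescaled SDDE is regular. The iteration has a regular interpolation, since each increment is Gaussian once the minibatch states and actions are given. We compare both with the *reference process* $\bar Z$, which has the delayed drift $F$ and covariance rate $I$. Girsanov's theorem determines its law.

**Lemma 4.1.** Let $Z$ be regular with $Z_0=0$.

(i) If $\psi\ge0$, $r\ge h^2/2$ and $t\le2$, then $\mathbb E(g_r*\psi)(Z_t)\le C(g_r*\Gamma_t*\psi)(0)$.

(ii) If the covariance rate is $I$ and the drift is a functional of the past path, then $Z_t$ has density at least $c\,e^{-L|z|}g_t(z)$ for $t\le3$.

For a bounded complex vector field $F$, define
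$$P_tf=g_t*f+\int_0^tg_{t-s}*(F\cdot\nabla P_sf)\,ds,\qquad Kf=g_h*f+hF\cdot\nabla g_h*f.\tag{4.1}$$
For real $F$, these are the diffusion semigroup and a linearized Euler step.

In the next three lemmas, $\tau=mh\le2$. Call a complex field $F(x,y)$ *$\tau$-admissible* if $|F|\le L$ and
$$|\partial_{x_i}F_j-\partial_{x_j}F_i|\le L\tau^{-1/2},\qquad |F(x,y)-F(x,y')|\le L\tau^{-1/2}|y-y'|,$$
with derivatives in the sense of distributions. Write $P^y_t,K_y$ for (4.1) with the field $F(\cdot,y)$. The one-period operators are
$$\mathcal Pf(x)=P^x_\tau f(x),\qquad \mathcal Kf(x)=K_x^mf(x).$$
Test functions are bounded. Put $[f]_t=\min\{\Gamma_t*|\nabla f|,\ t^{-1/2}\Gamma_t*|f|\}$, omitting the first entry if $f$ is not Lipschitz.

**Lemma 4.2.** If $|F|\le L$ and $t\le2$, then
$$|P_t^yf|\le C\Gamma_t*|f|,\quad |\nabla P^y_tf|\le C[f]_t,\quad |P^y_tf-P^{y'}_tf|\le Ct\|F(\cdot,y)-F(\cdot,y')\|_\infty[f]_t.$$
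If $F$ is $\tau$-admissible and $0<k\tau\le2$, then
$$|\mathcal P^kf|+|\mathcal K^kf|\le C\Gamma_{k\tau}*|f|,\qquad |\nabla\mathcal P^kf|\le C[f]_{k\tau}.$$

**Lemma 4.3.** If $F$ is $\tau$-admissible and $f$ is Lipschitz, then
$$|\mathcal Kf-\mathcal Pf|\le Ch\ell^2\,\Gamma_\tau*|\nabla f|.$$

**Lemma 4.4.** Let $F$ be real and $\tau$-admissible, let $b=n\tau\le2$, and let $Z$ be regular with $Z_0=0$. For Lipschitz $f$, put
$$r_0=h/\lceil1/h\rceil,\qquad \tilde f=g_{r_0}*f,\qquad \Phi=(\Gamma_{b+Cr_0}*|\nabla f|)(0).$$

(i) If $Z$ has drift $F(Z_s,Z_{\tau\lfloor s/\tau\rfloor})$, then $|\mathbb E\tilde f(Z_b)-\mathcal P^n\tilde f(0)|\le Ch\ell\,\Phi$.

(ii) Suppose that $Z_{(j+1)h}=Z_{jh}+h\widehat F_j+\sqrt h\,\xi_{j+1}$. Given the past, let $\widehat F_j$ be independent of $\xi_{j+1}$, have mean $F(Z_{jh},Z_{\tau\lfloor j/m\rfloor})$, and satisfy $\mathbb Ee^{|\widehat F_j|^2/L}\le L$. Then the same bound holds with $\mathcal K$ in place of $\mathcal P$.

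### 4.1. Approximation inside a block

A *block* is an interval of length $b\le2$ with endpoints in $h\mathbb Z$. It must either lie within one period or, when $\tau\le1$, be a union of whole periods. Let $\bar P(x,y)$ be the endpoint law of the reference process on the block, started at $x$ with target $y$. For a union of periods, $y=x$.

**Proposition 4.5.** Let $Z$ be the rescaled iteration or SDDE. Condition on its past at the start of a block, where its position and target are $x,y$. Its endpoint law is then within $W_2$-distance $C\varepsilon$ of $\bar P(x,y)$.

*Proof.* Translate so that $x=0$, and use the notation of Lemma 4.4.

*Step 1: the linear evolutions.* Within one period the drift is a fixed gradient. Regarding such a block as a single period of length $b$, Lemma 4.3 bounds the difference of the two evolutions by $Ch\ell^2\Phi$.

Now let the block consist of $n$ periods. For any $\tau$-admissible field, Lemmas 4.2 and 4.3 give
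$$|(\mathcal K^n-\mathcal P^n)\tilde f(0)|\le\sum_{k<n}|\mathcal K^{n-1-k}(\mathcal K-\mathcal P)\mathcal P^k\tilde f(0)|\le Ch\ell^2\tau^{-1}\Phi.\tag{4.2}$$
Put $\lambda_0=M\delta\ell\sqrt\tau$. If $\lambda_0\ge1$, the right side is at most $C\varepsilon\Phi$.

Otherwise, let $\operatorname{clip}$ be the projection onto $[-1,1]$. For complex $|\lambda|\le1$, define
$$F_\lambda(x,y)=\mathbb E\Big[\Big(\Theta(x,x)+\lambda\operatorname{clip}\frac{\Theta(x,y)-\Theta(x,x)}{\lambda_0}\Big)(\nabla Q)(s,a;\delta x)\Big].$$
For Lipschitz functions $p,q$, the curl of $p\nabla q$ has entries $\partial_ip\,\partial_jq-\partial_jp\,\partial_iq$. Hence every $F_\lambda$ is $\tau$-admissible.

Let $D(\lambda)=(\mathcal K^n-\mathcal P^n)\tilde f(0)$ for the field $F_\lambda$. This function is holomorphic, because the Picard series for (4.1) converges uniformly, and it obeys (4.2). At $\lambda=0$ the field does not depend on $y$ and has curl at most $C\delta$. Lemma 4.3 therefore applies to the whole block, giving $|D(0)|\le Ch\ell^2\Phi$. By the Schwarz lemma,
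$$|D(\lambda_0)|\le Ch\ell^2(1+\lambda_0/\tau)\Phi\le C\varepsilon\Phi.$$

*Step 2: the clipping.* We have $F_{\lambda_0}(x,y)=F(x,y)$ when $|x-y|\le\ell\sqrt\tau$. A regular process exceeds this displacement during some period of the block with probability at most $C\tau^{-1}e^{-c\ell^2}\le Ch^8$.

When clipping was used, add $F_{\lambda_0}-F$ to the drifts of $Z$ and $\bar Z$. Do this directly for the iteration, and by Girsanov's theorem for the continuous processes. The laws agree until the displacement is exceeded. Since fourth moments are bounded, the endpoint laws change by at most $Ch^2$ in $W_2$.

*Step 3: transport.* Let $\mu,\nu$ be the endpoint laws of the resulting $Z,\bar Z$, convolved with $g_{r_0}$. This convolution moves each law by at most $Ch$ in $W_2$. Step 1 and Lemma 4.4 give $|\mu(f)-\nu(f)|\le C\varepsilon\Phi$.

By Lemma 4.1(ii), $\nu$ has density at least $c\,e^{-L|z|}g_{b+r_0}(z)$. Also $\frac54(b+Cr_0)\le\frac32b$, because $r_0\le hb$. Thus $\int\Gamma_{b+Cr_0}^2/\nu\le C$, and Cauchy–Schwarz gives
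$$|\mu(f)-\nu(f)|\le C\varepsilon\|\nabla f\|_{L^2(\nu)}.$$
Peyre's inequality [13] states that $W_2(\mu,\nu)$ is at most twice the best constant in such a bound. ∎

### 4.2. Approximation across blocks

*Proof of Theorem 3.1.* For a block of length $b\ge1/2$, we first claim that
$$\mathrm{KL}(\bar P(x,y)\,\|\,\bar P(x',y'))\le C\Delta^2,\qquad \Delta=|x-x'|+|y-y'|.\tag{4.3}$$
If $\Delta\le1$, Lemma 4.2 bounds the difference of the densities at $z$ by $C\Delta\sup_{|w|\le1}\Gamma_b(z-x'+w)$. Lemma 4.1(ii) then bounds their $\chi^2$-divergence by $C\Delta^2$. If $\Delta>1$, the Gaussian upper and lower bounds give (4.3) directly.

Let $N=T\eta/\delta$. If $\tau>1$, cut each period into blocks with lengths in $[1/2,2]$. If $\tau\le1$, group $\lfloor1/\tau\rfloor$ periods at a time. This divides $[0,N]$ into $n\le2N$ blocks of length at least $1/2$, followed by at most two leftover blocks.

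Write $Z_0,\dots,Z_n$ for the successive block endpoints of the iteration or the SDDE. Let $Z_{j(k)}$ be the target in force after endpoint $k$. Proposition 4.5 and additional independent randomness provide $Y_0=Z_0,Y_1,\dots,Y_n$ such that:

- $\mathbb E|Y_k-Z_k|^2\le C\varepsilon^2$;
- given $(Z_i,Y_i)_{i\le k}$, the variable $Y_{k+1}$ has law $\bar P(Z_k,Z_{j(k)})$.

The chain rule, convexity of relative entropy and (4.3) yield
$$\mathrm{KL}\big(\mathcal L(Y_0,\dots,Y_n)\,\|\,\mathcal L(\bar Z_0,\dots,\bar Z_n)\big)\le\sum_{k<n}\mathbb E\,\mathrm{KL}\big(\bar P(Z_k,Z_{j(k)})\,\|\,\bar P(Y_k,Y_{j(k)})\big)\le CN\varepsilon^2.$$

Take a bounded 1-Lipschitz $f$ and propagate it backwards through the leftover blocks with the reference kernels. By Lemma 4.2, the result is a $C$-Lipschitz function $f^*$ of the position and target at endpoint $n$. By Proposition 4.5 and the coupling, the expectation of $f$ at time $N$ under $Z$ differs from $\mathbb Ef^*(Y_n,Y_{j(n)})$ by at most $C\varepsilon$.

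Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$ imply
$$|\mu(f^*)-\nu(f^*)|\le\big(\|f^*\|_{L^2(\mu)}+\|f^*\|_{L^2(\nu)}\big)\sqrt{\mathrm{KL}(\mu\|\nu)}.$$
Apply this to the laws of $Y$ and $\bar Z$. After subtracting $f^*(Z_0,Z_0)$, both norms are at most $C(1+N)$.

Thus, at time $N$, the iteration and the SDDE are each within $W_1$-distance $C(1+N)^{3/2}\varepsilon$ of the reference process. Returning to the original scale multiplies distances by $\delta$. Since $\delta^{-1/2}\varepsilon=\ell^3\mathcal R$, the theorem follows. ∎

### 4.3. The lower bounds

We return to the original variables and take $d=1$. Consider first
$$\theta_{n+1}=\theta_n+\eta F(\theta_n,\theta_{m\lfloor n/m\rfloor})+\sqrt{\eta\delta}\,\xi_{n+1},\qquad dX_t=F(X_t,X_t^-)\,dt+\sqrt\delta\,dB_t,\tag{4.4}$$
started at zero, with one of the drifts
$$\begin{aligned}
\text{(I)}\quad&F(x,y)=J(x)+A\varphi(x/\sigma),&&\sigma=\sqrt{\eta\delta},\quad\varphi(z)=-\cos z-\cos2z;\\
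\text{(II)}\quad&F(x,y)=J(x)+\sigma\cos((x-y)/\sigma),&&\sigma=\sqrt{m\eta\delta},\quad m\eta\le\delta^3.
\end{aligned}$$
The function $J\in C_c^\infty(\mathbb R)$ will magnify the error. It will satisfy
$$|J|\le a:=\rho A,\qquad |J'|\le\delta^{-1/2},\qquad |J''|\le\delta^{-1},\qquad\textstyle\int|J|\le1/20.\tag{4.5}$$
The absolute constants $\rho$, $A\le\rho$ and $\delta_0$ are chosen sufficiently small, in that order.

**Lemma 4.6.** For drift (I), put $v=v_*A^3\eta/\delta$, where $v_*=0.1108\ldots$ is given by (B.1). There are smooth 2-Lipschitz functions $\Psi,\widetilde\Psi$, vanishing at zero and uniformly within $\eta$ of the identity, such that
$$\Big|\eta^{-1}\mathbb E[\Psi(\theta_{n+1})-\Psi(x)\mid\theta_n=x]-J(x)-v\Big|\le\frac v{100},\qquad \Big|\frac\delta2\widetilde\Psi''+F\widetilde\Psi'-J\Big|\le\frac v{100}.$$

*Proof of Theorem 3.2.*

*Step 1: realization by networks.* Let $|U|\le1/4$ and $Q(s;x)=1-\sqrt{1-2U(x)}$. A transition from $s$, with reward $1$, to a state whose network output is zero has update direction $(1-Q)Q'=U'$. Replaying only this transition realizes (I), with no sampling noise.

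For (II), replay three transitions with equal probabilities. One is as above, with $U'=3J$. The other two, $s_i\to s_i'$, have reward zero and
$$\begin{aligned}
Q(s_1;x)&=\sigma\sin(x/\sigma),&Q(s_1';y)&=6\sigma\cos(y/\sigma),\\
Q(s_2;x)&=-\sigma\cos(x/\sigma),&Q(s_2';y)&=6\sigma\sin(y/\sigma).
\end{aligned}$$
Their terms $QQ'$ cancel, and the mean update is (II). The sampling covariance tends uniformly to zero as $H\to\infty$.

Now interpolate each network linearly on a fine grid in a large interval, and extend it by constants. These are ReLU examples. Their drifts converge boundedly and locally uniformly to the Lipschitz drift in (4.4). For fixed $\eta,\delta,m$, Gronwall's inequality gives $W_1$-convergence of both endpoint laws. It therefore suffices to prove the lower bounds for (4.4).

*Step 2: an error of constant order.* Use (I), and suppose that $v\ge K_0\sqrt\delta$ for a large absolute $K_0$. Choose $0\le J\le a$, supported in $[v/8,2]$ and equal to $a$ on $[v/4,1]$. This is compatible with (4.5).

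The martingale parts of $\Psi(\theta_n)$ and $\widetilde\Psi(X_t)$ have variance at most $8\delta$. By Doob's inequality, each stays within $v/100$ with probability at least $0.9$.

On the first event, Lemma 4.6 gives $0.99v\,n\eta-v/50\le\theta_n<1$. Hence $J(\theta_n)=a$ for $n\eta\ge1/2$, and $\theta_T\ge a/3$. On the second event, $X$ never reaches $v/8$, because $J$ vanishes below that level. Since $v/8\le a/10$, the distance is at least $0.8(a/3-a/10)$. This proves part 3.

*Step 3: an unstable point.* Put $\Lambda=|\ln\eta|$. We use either $\kappa=0$ or $\kappa=\ln(\Lambda^{-2}\delta^{-1/2})$. The second choice is allowed only when it is at least $1$ and, for (I), when $v\le K_0\sqrt\delta$.

Fix $\zeta\in C_c^\infty$ with $|\zeta|,|\zeta'|\le1$ and $\zeta(x)=x$ on $[-1/2,1/2]$. Set $J(x)=a\zeta(\kappa x/a)$. Then (4.5) holds, $\kappa\le\ln(1/\delta)$, and $\kappa e^\kappa\sqrt\delta\le1/\Lambda$.

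Suppose that $\kappa>0$, and let $Z$ be either process. Use Lemma 4.6 for (I) and $\sigma\le\sqrt\delta$ for (II). Gronwall's inequality gives
$$\kappa\sup|Z|\le C\Lambda^{-1}\big(1+\delta^{-1/2}\sup|\mathcal M|\big),$$
where $\mathcal M$ is a sub-Gaussian martingale with variance parameter at most $8\delta$. Thus $Z$ leaves the linear region of $J$ with probability at most $Ce^{-c\Lambda^2}$. Consequently, at all times under consideration,
$$\mathbb E|J(Z)-\kappa Z|\le\eta^2.\tag{4.6}$$
This is also true when $\kappa=0$.

For (II), put $v=\eta\delta/\sigma=\sqrt{\eta\delta/m}$. We shall prove, for both drifts, that
$$\mathbb E\theta_T-\mathbb EX_{T\eta}\ge c\,v\,\frac{e^\kappa}{1+\kappa}.\tag{4.7}$$
In both cases $(1+\kappa)\eta/v$ can be made arbitrarily small by decreasing $\delta_0$.

*Step 4: drift (I).* Lemma 4.6 and (4.6) give
$$\mathbb E\Psi(\theta_{n+1})\ge(1+\kappa\eta)\mathbb E\Psi(\theta_n)+0.98\eta v,\qquad \frac d{dt}\mathbb E\widetilde\Psi(X_t)\le\kappa\,\mathbb E\widetilde\Psi(X_t)+0.02v.$$
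Solve these inequalities from zero. Since $\kappa^2\eta$ is small and both functions are within $\eta$ of the identity, (4.7) follows.

*Step 5: drift (II).* Couple the processes through the same Brownian motion, and put $e_n=\theta_n-X_{n\eta}$. Then
$$e_{n+1}=e_n+\eta\big(J(\theta_n)-J(X_{n\eta})\big)+\eta\Delta_n+r_n,\qquad|\Delta_n|\le|e_n-e_{m\lfloor n/m\rfloor}|,$$
where $r_n=\int_{n\eta}^{(n+1)\eta}[F(X_{n\eta},X_t^-)-F(X_t,X_t^-)]\,dt$. By Itô's formula, $r_n$ equals
$$\int_{n\eta}^{(n+1)\eta}((n+1)\eta-t)\Big[\frac\delta{2\sigma}\cos\frac{X_t-X_t^-}\sigma+O(1+\kappa)\Big]dt$$
plus a martingale difference with $L^2$-norm at most $(1+\kappa)\eta^{3/2}\delta^{1/2}$.

The cosine has mean at least $e^{-1/2}-m\eta/\sigma\ge1/2$. Hence $\mathbb Er_n\ge\eta v/10$. A sum of consecutive $r_n$ spanning time $t\le2$ has $L^2$-norm at most $Cv\sqrt t$.

Gronwall's inequality now gives $\|e_n\|_2\le Cve^{\kappa n\eta}$. Summing the recursion within one period, and using $m\eta\le\delta^3$, gives
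$$\|\Delta_n\|_2\le C(2+\kappa)m\eta\,ve^{\kappa n\eta}+Cv\sqrt{m\eta}\le C\delta ve^{\kappa n\eta}.$$
Together with (4.6), this yields
$$\mathbb Ee_T\ge\eta\sum_{n<T}(1+\kappa\eta)^{T-1-n}\Big(\frac v{10}-2\eta^2-C\delta ve^{\kappa n\eta}\Big)\ge ve^\kappa\Big(\frac c{1+\kappa}-C\delta\Big).$$
This proves (4.7).

Finally, when $m\eta>\delta^3$, the terms involving $m$ in parts 1 and 2 are the smaller ones, so (II) is not needed. Taking $\kappa=0$ proves part 1. For part 2, Step 2 covers (I) with $v\ge K_0\sqrt\delta$. In every other case the largest allowed $\kappa$ satisfies $e^\kappa/(1+\kappa)\ge c\Lambda^{-3}\delta^{-1/2}$, and (4.7) applies. ∎

## 5. Conclusion

The SDDE approximation needs no smoothness beyond a Lipschitz bound, provided enough noise is injected. The critical noise level is $\eta^{2/3}$, up to logarithms. A frozen target makes the drift a gradient, which cancels the leading discretization error, and target refreshes contribute the remaining term $\sqrt{\eta/m}$. We have not determined the optimal logarithmic factors, the dependence on dimension, or the best rate for an individual ReLU network.

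## Appendix A. Proofs of Lemmas 4.1–4.4

We use $\Gamma_s*\Gamma_t=\Gamma_{s+t}$, the inequality $\Gamma_s\le(t/s)^{d/2}\Gamma_t$ for $s\le t$, and
$$(1+|x|/\sqrt t)\,|\nabla^kg_t(x+z)|\le Ct^{-k/2}\Gamma_t(x)\qquad(k\le3,\ |z|\le\sqrt t).\tag{A.1}$$
We also use the singular Gronwall inequality. For $\alpha\in\{0,1/2\}$ and integrable $N\ge0$, the inequality $N(t)\le t^{-\alpha}+C\int_0^t(t-s)^{-1/2}N(s)\,ds$ implies $N(t)\le C't^{-\alpha}$ on $(0,2]$. Iteration proves this, and also its version for Riemann sums over $0<s<t$.

### A.1. Proof of Lemma 4.1

(i) Put $\sigma(s)=r+(1+Lh)s+s^{3/2}/10$ and $\vartheta=3\sqrt s/20$. For $g=g_{\sigma(s)}(x)$, drift $\beta$ and covariance rate $\mathsf a$,
$$\frac{\frac12\mathsf a:\nabla^2g+\beta\cdot\nabla g-\partial_sg}{g}\le-\frac{\vartheta|x|^2}{2\sigma^2}+\frac{L|x|}\sigma+\frac{d(Lh+\vartheta)}{2\sigma}\le\frac{L^2}{2\vartheta}+\frac{d(Lh+\vartheta)}{2(r+s)}.$$
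The last expression has bounded integral on $[0,2]$. Itô's formula gives $\mathbb Eg_r(Z_t-z)\le Cg_{\sigma(t)}(z)\le Cg_{r+5t/4}(z)$. Integrate against $\psi$.

(ii) Girsanov's theorem expresses the density as $g_t(z)$ times the Brownian-bridge expectation of $\exp(\int\beta\cdot dB-\frac12\int|\beta|^2ds)$. The bridge has drift $(z-B_s)/(t-s)$, whose expected absolute integral is at most $|z|+2\sqrt{dt}$. Jensen's inequality proves the claim. ∎

### A.2. Proof of Lemma 4.2

Picard iteration in (4.1), its discrete counterpart and singular Gronwall give, for $t=jh$ in the discrete terms,
$$|\nabla P_tf|+|\nabla g_h*K^{j-1}f|\le C[f]_t,\qquad |P_tf-g_t*f|+|K^jf-g_t*f|\le Ct[f]_t.\tag{A.2}$$
The estimate for changing $y$ follows from
$$P_t^yf-P_t^{y'}f=\int_0^tP^y_{t-s}\big((F(\cdot,y)-F(\cdot,y'))\cdot\nabla P_s^{y'}f\big)\,ds.$$

Let $\mathcal S$ be $\mathcal P$ or $\mathcal K$. Put $f_k=\mathcal S^kf$ and $\psi_k=f_k-g_\tau*f_{k-1}$, so that
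$$f_k=g_{k\tau}*f+\sum_{i=1}^kg_{(k-i)\tau}*\psi_i.\tag{A.3}$$
Define $\mathcal Nf=\tau^{-1}|\mathcal Sf-g_\tau*f|$, adding $|\nabla\mathcal Sf|$ when $\mathcal S=\mathcal P$. The preceding estimates give $\mathcal Nf\le C[f]_\tau$. Therefore
$$\mathcal Nf_k\le C[f]_{(k+1)\tau}+C\tau\sum_{i=1}^k((k-i+1)\tau)^{-1/2}\,\Gamma_{(k-i+1)\tau}*\mathcal Nf_{i-1}.$$
Apply singular Gronwall separately to the two entries defining $[f]_t$. This gives the gradient estimate and
$$|\psi_k|\le C\tau[f]_{k\tau}.\tag{A.4}$$
Substituting into (A.3) proves the remaining bound. ∎

### A.3. Proof of Lemma 4.3

Freeze the target and translate the starting point to zero. The case $m=1$ follows from (A.2), so assume $m\ge2$. Write
$$u_s=P_sf,\qquad v_s=\nabla u_s,\qquad \phi_s=F\cdot v_s,\qquad \Phi_s=\Gamma_s*|\nabla f|.$$
Define $p_j$ by $\langle p_j,\psi\rangle=K^j\psi(0)$. Then $|v_s|\le C\Phi_s$, $|p_j|\le C\Gamma_{jh}$, and
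$$\langle p_j,\psi\rangle=(g_{jh}*\psi)(0)+h\sum_{i<j}\langle p_i,F\cdot\nabla g_{(j-i)h}*\psi\rangle.\tag{A.5}$$

*Continuity estimates.* Put $\omega(r)=r\ln(e+1/r)$. By (A.1),
$$|\nabla g_a(x)-\nabla g_a(z)|\le C\min\{a^{-1/2},|x-z|/a\}(\Gamma_a(x)+\Gamma_a(z)).$$
The integral of this minimum over $0<a\le2$ is at most $C\omega(|x-z|)$. Equations (4.1) and (A.5) therefore give, for $j\ge1$,
$$\begin{aligned}
|v_s(x)-v_s(z)|&\le Cs^{-1/2}\omega(|x-z|)(\Phi_s(x)+\Phi_s(z)),\\
|p_j(x)-p_j(z)|&\le C(jh)^{-1/2}\omega(|x-z|)(\Gamma_{jh}(x)+\Gamma_{jh}(z)).
\end{aligned}\tag{A.6}$$

*The cancellation.* Let $G$ be $g_a$ or $a\partial_ag_a$, and suppose that $jh+a+s\le\tau$. We claim that
$$|\langle p_j,F\cdot\nabla G*\phi_s\rangle|\le C\ln(e+1/a)\big[(jh+a)^{-1/2}+(s+a)^{-1/2}\big]\Phi_{jh+a+s}(0).\tag{A.7}$$
If $a\ge\min\{jh,s\}$, use $|\nabla G|\le Ca^{-1/2}\Gamma_a$.

Otherwise, abbreviate $p=p_j$ and $v=v_s$. The pairing equals
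$$\begin{aligned}
&\iint p(x)\,[F(x)\cdot\nabla G(x-z)]\,[F(z)\cdot(v(z)-v(x))]\,dx\,dz\\
&\quad+\sum_{i,k}\int p\,v_iF_k\;G*(\partial_kF_i-\partial_iF_k)\,dx\\
&\quad+\frac12\iint\big[((pv)(x)-(pv)(z))\cdot\nabla G(x-z)\big]\,F(x)\cdot F(z)\,dx\,dz.
\end{aligned}$$
Indeed, after subtracting $v(x)$ from $v(z)$, replace $\partial_kG*F_i$ by $\partial_iG*F_k$ plus the curl term. The last line then follows by exchanging $x$ and $z$, since $\nabla G$ is odd.

The middle line is at most $C\tau^{-1/2}\Phi_{jh+s}(0)$ in absolute value. For the other two, use (A.6) and
$$|\nabla G(z)|\,\omega(|z|)\le C\ln(e+1/a)\Gamma_a(z).$$
The resulting integrals are $\Phi_{jh+s}(0)$ or $\Phi_{jh+a+s}(0)$. The first is at most a constant times the second, because $a<s$. This proves (A.7).

*Summation.* With $t=\tau-(j+1)h$ in the $j$th summand,
$$K^mf(0)-P_\tau f(0)=\sum_{j<m}\int_0^h\big\langle p_j,\ F\cdot\nabla(g_h*u_t-u_{t+r})+(g_0-g_{h-r})*\phi_{t+r}\big\rangle\,dr.\tag{A.8}$$
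Put $w_j=((j+1)h)^{-1/2}+(t+h)^{-1/2}$, so that $h\sum_jw_j\le C$. Every Gaussian majorant below has total time in $[\tau-h,\tau]$ and is thus at most $C\Phi_\tau(0)$. We suppress this common factor.

For the first term in (A.8), expand
$$g_h*u_t-u_{t+r}=(g_{t+h}-g_{t+r})*f+\int_0^t\!\int_{t+r-s}^{t+h-s}\partial_ag_a*\phi_s\,da\,ds-\int_0^rg_a*\phi_{t+r-a}\,da.$$
The first piece contributes at most
$$C\int_0^h\ln\frac{t+h}{t+r}\,dr\le\frac{Ch^2}{t+h}.$$
In the second piece, $a\ge r$, and for fixed $a$ the variable $s$ ranges over an interval of length at most $h$. By (A.7), it contributes at most
$$Ch\int_0^h\big[(jh+r)^{-1/2}+(t+r)^{-1/2}\big]\int_r^2\frac{\ln(e+1/a)}a\,da\,dr\le Ch^2\ell^2w_j.$$
The third piece contributes at most $Ch^2\ell w_j$, again by (A.7).

For the second term in (A.8), apply (A.5). The heat-kernel term contributes at most $Ch/(j+1)$. What remains is
$$-h\int_0^h\sum_{i<j}\int_{(j-i)h}^{(j-i+1)h-r}\langle p_i,F\cdot\nabla\partial_ag_a*\phi_{t+r}\rangle\,da\,dr,$$
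which is bounded by $Ch^2\ell^2w_j$ by (A.7). Summing all five bounds over $j$ gives $Ch\ell^2$. ∎

### A.4. Proof of Lemma 4.4

Now write $\Phi_t=\Gamma_{t+r_0}*|\nabla f|$. Lemma 4.1 and the inequality $|x|^2/(s+t)\le|x+z|^2/s+|z|^2/t$ give, for any fixed $q\ge1$,
$$\mathbb E\Phi_t(Z_s)\le C\Phi_{t+s}(0),\qquad \Phi_t(x+z)\le C_qe^{|z|^2/(qr_0)}\Phi_{t+qr_0}(x).\tag{A.9}$$
Define $f_k,\psi_k$ as in Section A.2, starting from $\tilde f$. Below, $t\in(k\tau,(k+1)\tau]$ is the time remaining in the block and $y$ is the current target. All estimates are uniform in $y$.

(ii) Put $u_t=K_y^{(t-k\tau)/h}f_k$ and $u_t^-=g_h*u_{t-h}$, with $u_{k\tau}=f_k$ at the end of this period. Then
$$u_t^-=g_t*\tilde f+\sum_{i\le k}g_{t-i\tau}*\psi_i+h\sum_{k\tau<s<t}g_{t-s}*\phi_s,\qquad\phi_s=F\cdot\nabla u_s^-.\tag{A.10}$$
By (A.3) and (A.4), $|\psi_i|\le C\tau\Phi_{i\tau}$ and $|\nabla(f_k-\psi_k)|\le C\Phi_{k\tau}$, where $\psi_0=0$. Hence (A.2) gives
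$$|\phi_s|\le C(1+\tau(s-k\tau)^{-1/2})\Phi_s.$$
The weights $\tau$ and $h(1+\tau(s-k\tau)^{-1/2})$ have bounded total sum over the block. Differentiating (A.10) twice divides each weight by its time lag, which is a positive multiple of $h$. Thus $|\nabla^2u_t^-|\le N_t\Phi_t$ for numbers satisfying $h\sum_tN_t\le C\ell$.

The one-step error at $x$ is
$$\mathbb Eu_t^-(x+h\widehat F)-u_t^-(x)-hF\cdot\nabla u_t^-(x).$$
Taylor's formula and (A.9), with $q$ large, bound it by $Ch^2N_t\Phi_{t+qr_0}(x)$. Take expectations and telescope.

(i) Put $u_t=P^y_{t-k\tau}f_k$ and $\phi_t=F\cdot\nabla u_t$. Lemma 4.2 gives $|\phi_t|\le C\Phi_t$ and $|\nabla\psi_i|\le C\Phi_{i\tau}$.

We use two standard results. For an Itô process with bounded drift and bounded, uniformly elliptic covariance, Krylov's estimate states that
$$\mathbb E\int_0^1|\psi(s,Z_s)|\,ds\le C\|\psi\|_{L^{d+1}},$$
and Itô's formula holds for $W^{1,2}_{p,\mathrm{loc}}$ functions with $p>d+2$ [7, Ch. 2]. Also, if $(\partial_t-\frac12\Delta)w=\phi$ and $w_0=0$, then [8, Ch. IV]
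$$\|\nabla^2w\|_{L^p([0,1]\times B_R)}\le C_p\big\||w|+|\phi|\big\|_{L^p([0,1]\times B_{R+1})},\qquad1<p<\infty.$$

Apply Itô's formula period by period. The error is at most $Ch\,\mathbb E\int_0^b|\nabla^2u_t(Z_{b-t})|\,dt$.

Divide time into intervals $[t_0,t_0+r_0]$. On each, write $u=w+(u-w)$, where $w_t=\int_{t_0}^tg_{t-s}*\phi_s\,ds$. The integral version of (A.10) gives
$$|\nabla^2(u_t-w_t)|\le C\Phi_t\Big[t^{-1/2}+\sum_{i\le k}\min\Big\{\frac\tau{t-i\tau},\frac1{\sqrt{t-i\tau}}\Big\}+\ln\frac2{t-t_0}\Big].$$
The bracket has integral at most $C\ell$ over the block, so (A.9) handles this part.

For $w$, condition on the past at time $b-t_0-r_0$. Let $x_0$ be the position then, and put $A_0=\Phi_{t_0+(q+1)r_0}(x_0)$. Center at $x_0$ and rescale parabolically to an interval of length one, keeping $\phi$ and $\nabla^2w$ unchanged. By (A.9), $|\phi|\le C_qA_0e^{|x|^2/q}$.

For large $q$, the two standard estimates with $p=2(d+1)$ bound the expected time integral of $|\nabla^2w|^2\mathbf1_{\{|Z|\le R\}}$ by $C_qA_0^2R^Ce^{CR^2/q}$. At each time, $\mathbb P(|Z|>R-1)\le Ce^{-cR^2}$. Choose $q$ large, apply Cauchy–Schwarz on each annulus $R-1\le|Z|<R$, and sum over $R\in\mathbb N$.

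After scaling back, the conditional expected integral of $|\nabla^2w|$ is at most $Cr_0A_0$. Sum over the intervals and apply (A.9). ∎

## Appendix B. Proof of Lemma 4.6

Put $z=x/\sigma$, $\alpha=A\sqrt{\eta/\delta}$ and $\beta(z)=\sqrt{\eta/\delta}\,J(\sigma z)$. One step becomes $z\mapsto z+\alpha\varphi(z)+\beta(z)+\xi$. If $\sqrt{\delta_0}\le\rho A^2$, then (4.5) gives
$$|\beta|\le\rho\alpha,\qquad|\beta'|,|\beta''|\le\rho\alpha^2.$$

Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$. Define mean-zero trigonometric polynomials $\chi_i$ and $\psi_i=g_1*\chi_i$ successively by
$$\begin{aligned}
\chi_1-\psi_1&=\varphi,&\chi_2-\psi_2&=\varphi\psi_1',\\
\chi_3-\psi_3&=\varphi\psi_2'+\tfrac12\varphi^2\psi_1''-v_*,&\chi_4-\psi_4&=\psi_1',
\end{aligned}$$
where $v_*=\langle\varphi\psi_2'+\frac12\varphi^2\psi_1''\rangle$. Each right side has mean zero; in particular, $\varphi\psi_1'$ is odd.

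The map $\chi_i-\psi_i\mapsto\psi_i$ is self-adjoint and multiplies frequency $k$ by $n_k=(e^{k^2/2}-1)^{-1}$. Hence $\psi_1=-n_1\cos z-n_2\cos2z$ and $\langle\varphi\psi_2'\rangle=-\langle\varphi(\psi_1')^2\rangle$. Direct integration gives
$$v_*=\tfrac14\big(n_1+2n_2+4n_1n_2-n_1^2\big)=0.1108\ldots>0.\tag{B.1}$$

Set $\chi=\alpha\chi_1+\alpha^2\chi_2+\alpha^3\chi_3+\alpha\beta\chi_4$. Taylor's formula and the four defining equations show that the expected one-step increment of $z+\chi(z)$ is
$$\beta(z)+v_*\alpha^3+O((\rho+A)\alpha^3),$$
with an absolute implied constant. Take $\Psi(x)=x+\sigma(\chi(x/\sigma)-\chi(0))$. Since $\sigma\alpha=A\eta$ and $\sigma\alpha^3/\eta=A^3\eta/\delta$, the assertions about $\Psi$ follow for small $\rho$ and $A$.

For the diffusion, the generator per step is $\frac12\partial_z^2+(\alpha\varphi+\beta)\partial_z$. Use the same expression for $\chi$, now with
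$$-\tfrac12\chi_1''=\varphi,\qquad-\tfrac12\chi_2''=\varphi\chi_1',\qquad-\tfrac12\chi_3''=\varphi\chi_2',\qquad-\tfrac12\chi_4''=\chi_1'.$$
The third equation needs no constant term, because
$$\langle\varphi\chi_2'\rangle=-\langle\varphi(\chi_1')^2\rangle=\tfrac12\langle\chi_1''(\chi_1')^2\rangle=0.$$
The generator applied to $z+\chi$ is therefore $\beta+O((\rho+A)\alpha^3)$. Rescaling defines $\widetilde\Psi$ and completes the proof. ∎
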